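# Exact-Mass Partial p-Wasserstein Barycenters in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $k$ probability distributions on $n$ points in total and a value $\alpha\in(0,1]$, the *α-partial Wasserstein barycenter problem* seeks a measure of mass $\alpha$ that all $k$ distributions can supply at the least average transport cost. The known fast algorithms may return only $\alpha-\delta$ mass, and their running times are polynomial in $1/\delta$. It was left open whether this slack can be removed at a similar cost, and whether the computation can be parallelized.

We answer both questions. For every fixed $p$ and $d$, we compute a $(1+\varepsilon)$-approximate partial barycenter in $\mathbb R^d$ of mass exactly $\alpha$ in roughly $n^{1+o(1)}\varepsilon^{-2d-2p}$ time, with no additional factor of $k$. We also remove the slack for fixed supports in any metric, and for free supports in high dimensions and general metrics. For arbitrary costs and a fixed support of size $m$, a second algorithm lowers the running time from roughly $n(m+k)\delta^{-2}$ to $nm\delta^{-1}$ and has parallel depth roughly $\delta^{-1}$.

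## 1 Introduction

Optimal transport (OT) compares two distributions by the cost of moving one onto the other, and a Wasserstein barycenter summarizes many distributions by minimizing the average of these costs. A few distant points can dominate this average. The partial barycenter of Kitagawa & Pass (2015) therefore lets each input discard $1-\alpha$ of its mass, and sends the remaining parts to one common measure.

Anonymous (2027) recently gave the first fast approximation algorithms for this problem. They may fall short of the prescribed mass by $\delta$, and the missing mass can determine the whole solution. For example, take the uniform distributions on $\{3j\}$ and $\{3j+2\}$, $0\le j<N$. All but $1/N$ of their mass can be matched at distance 1. For $p>1$, however, the optimal matching of all the mass uses only pairs at distance 2. In this paper we obtain relative approximations that meet the mass constraint exactly.

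### 1.1 Problem Definition

**Partial barycenter.** Let $\mathsf d$ be a nonnegative cost function on a set $\Omega$, and let $p\ge1$ be a constant. For $i\le k$, let $\mu_i$ be a probability distribution on a finite set $X_i\subseteq\Omega$. Let $X$ be the disjoint union of the $X_i$, let $n=|X|$, and write $\mu(x)=\mu_i(x)$ for $x\in X_i$.

A *solution* consists of a finitely supported measure $\nu$ and plans $f_i\ge0$ with $\sum_yf_i(x,y)\le\mu_i(x)$ and $\sum_xf_i(x,y)=\nu(y)$. Its mass is $|\nu|=\sum_y\nu(y)$, and we set
$$C(f)=\sum_i\sum_{x,y}f_i(x,y)\,\mathsf d^p(x,y),\qquad w_p(f)=(C(f)/k)^{1/p}.$$
Let $w^*$ be the minimum of $w_p$ over solutions of mass $\alpha$, which we assume is attained. In the *fixed-support* problem, $\nu$ must be supported on a given set $Y$ of $m$ points. In the *free-support* problem it is unrestricted.

A solution is *$(\delta,\varepsilon)$-approximate* if $\alpha-\delta\le|\nu|\le\alpha$ and $w_p\le(1+\varepsilon)w^*$. Every solution is a nonnegative combination of *stars* $(y;x_1,\dots,x_k)$, each sending one unit from every $x_i\in X_i$ to $y$.

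**Model.** We count operations on real numbers, including floors, exponentials and logarithms. In the metric results, $\Delta\ge\max\{n,m\}$ bounds the precision of the input:

- nonzero distances between input points lie in $[1,\Delta]$;
- all masses and $\alpha$ are multiples of $1/U$ for an integer $U\le\Delta$.

The notation $\widetilde O$ hides a power of $\log(\Delta/\varepsilon)$ that may depend on $p$. Arbitrary real masses can be rounded down to multiples of $1/\lceil 2n/\delta\rceil$, which loses at most $\delta/2$ of an optimal solution. For such inputs our results give $(\delta,\varepsilon)$-approximations in time polylogarithmic in $1/\delta$.

### 1.2 Related Work

For $\alpha=1$, barycenters can be computed in polynomial time in fixed dimension and are NP-hard in general (Altschuler & Boix-Adserà, 2021; 2022). For $p=1$ in fixed dimension, Agarwal et al. (2025) give a near-linear relative approximation. Several works shrink the candidate support by using only a few inputs (von Lindheim, 2022; Yang & Ding, 2024; Wang & Xie, 2025), an idea we also use. For fixed supports, Dvinskikh & Tiapkin (2021) achieve additive error at a $1/\varepsilon$ rate. Relative guarantees in metric spaces do not transfer to $\alpha<1$ by adding a dummy point, because a point at distance zero from all others violates the triangle inequality.

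For $\alpha<1$, the additive approximation of Le et al. (2022) takes time exponential in $k$. The closest work is Anonymous (2027). Besides an exact algorithm with running time roughly $n^{O(d)}$, it proves the following bounds, up to logarithmic factors, all for mass at least $\alpha-\delta$.

| Setting | Ratio | Time |
|---|---|---|
| Fixed support, any cost | $1$ | $n(m+k)\delta^{-2}$ |
| $\mathbb R^d$, fixed $d$ | $1+\varepsilon$ | $nk(\varepsilon^{-d}\delta^{-1})^{O(1)}$ |
| $\mathbb R^d$, any $d$ | $O(c)$ | $n^{1+1/c^2}k\,\delta^{-O(1)}$ |
| Any metric | $O(c)$ | $n^2+n^{1+1/c}k\,\delta^{-O(1)}$ |

That paper closes by asking for a purely relative approximation with a similar running time, and for a parallel algorithm.

Two recent results bear on the dependence on $\delta$. Diakonikolas & Kornowski (2026) solve explicit packing LPs in parallel at a $1/\delta$ rate, but the packing LP here has a column for each of exponentially many stars. Chen, Graur & Sidford (2025) attain this rate for block-structured problems by treating the blocks one at a time. Their framework should also give a sequential bound near $(nm)^{1+o(1)}/\delta$ for our problem.

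### 1.3 Our Contributions

Our main contribution is to remove $\delta$ in every metric setting of the table. We begin with fixed supports.

**Theorem 1.** *Let $\mathsf d$ be a metric and let $\varepsilon\in(0,1)$. A fixed-support solution of mass exactly $\alpha$ with $w_p\le(1+\varepsilon)w^*$ can be computed in expected time $\widetilde O\big(\varepsilon^{-2p}(nm+(n+km)^{1+o(1)})\big)$.*

For free supports we also remove the factor $k$.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $c>1$. A free-support solution of mass exactly $\alpha$ can be computed that, with probability at least $1-1/n$, satisfies:*

1. *$w_p\le(1+\varepsilon)w^*$ in $\mathbb R^d$ for fixed $d$, in expected time $\widetilde O(n^{1+o(1)}\varepsilon^{-2d-2p})$;*
2. *$w_p=O(c)\,w^*$ in $\mathbb R^d$ for any $d$, in expected time $\widetilde O(d\,n^{1+1/c^2+o(1)})$;*
3. *$w_p\le(2+\varepsilon)w^*$ in any metric, in expected time $\widetilde O\big((n^2/k+n^{1+o(1)})\varepsilon^{-2p-1}\big)$.*

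Both theorems come from one algorithm with two levels. The outer level (Section 2) tentatively moves every input toward a barycenter and regards the moved measures as a new instance. If that instance has a very cheap solution, we append it and stop. Otherwise, a dual certificate for the new instance tells us how to correct the tentative move. This follows the boosting approach to transshipment (Sherman, 2017a; Zuzic, 2021), although our cost is not a norm.

The inner level (Section 3) finds the cheap solution or the certificate, with a polylogarithmic gap between them. It builds a barycenter in phases and never removes mass. Optimal partial barycenters need not grow monotonically with $\alpha$ (Kitagawa & Pass, 2015), so a phase may get stuck because of earlier choices. The key step, Lemma 5, turns the dual solution of a stuck phase into a lower bound for *all* solutions, with no loss depending on $k$.

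These algorithms need the triangle inequality, and their $n^{o(1)}$ factors come from a minimum-cost flow solver. Our last result needs neither, and its bounds do not involve $\Delta$. It is proved in Appendix D.

**Theorem 3.** *For any cost function and any $\delta\in(0,1)$, a fixed-support solution with mass in $[(1-\delta)\alpha,\alpha]$ and $w_p\le w^*$ can be computed deterministically with $nm\,\delta^{-1}\log^{O(1)}(nm/\delta)$ work and $\delta^{-1}\log^{O(1)}(nm/\delta)$ depth.*

## 2 Approximation Algorithm with Exact Mass

Fix a support $Y$ of size $m$ in a metric space, and treat $X$ and $Y$ as disjoint sets of labels.

**Pair covers.** A *pair cover* is a family of triples $h=(A_h,B_h,\ell_h)$ with the following properties:

- $A_h$ is a nonempty subset of one $X_i$, and $B_h$ is a nonempty subset of $Y$;
- $\ell_h\ge\mathsf d(x,y)$ for all $(x,y)\in A_h\times B_h$;
- the products $A_h\times B_h$ cover $X\times Y$.

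Its size is $S=\sum_h(|A_h|+|B_h|)$. Let $\ell(x,y)$ be the least length of a triple covering $(x,y)$, and let $w_\ell$ be the optimum when $\ell$ replaces $\mathsf d$. Appendix C derives Theorems 1 and 2 from the following lemma.

**Lemma 1.** *Suppose that $S$, all $\ell_h$ and all $1/\ell_h$ are at most $(\Delta/\varepsilon)^{O(1)}$. A solution on $Y$ of mass $\alpha$ with $w_p\le(1+\varepsilon)w_\ell$ can be computed in expected time $\widetilde O\big(\varepsilon^{-2p}(S+(n+km)^{1+o(1)})\big)$.*

After rescaling distances and enlarging $\Delta$, assume that $1\le\ell_h\le\Delta$ and $S,1/\varepsilon\le\Delta$. Join each triple $h$ to all points of $A_h\cup B_h$ by edges of length $\ell_h$, and let $\mathsf D$ be the shortest-path metric of this graph. Any two points of $A_h\cup B_h$ are within $\mathsf d$-distance $2\ell_h$. Hence $\mathsf d\le\mathsf D\le4\Delta$ on $X\cup Y$.

**The coarse procedure.** The next lemma is proved in Section 3. Put $Z_i=X_i\cup Y$.

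**Lemma 2.** *There is a $\kappa=\log^{O(1)}\Delta$ with the following property. Let $\rho_i$ be probability measures on $Z_i$ with a common denominator $\Delta^{O(1)}$, and let $R,1/R\le\Delta^{O(1)}$. After $\widetilde O(S)$ preprocessing, one can compute in expected time $\widetilde O((n+km)^{1+o(1)})$ either*

- *a solution on $Y$ for the inputs $\rho_1,\dots,\rho_k$, with mass $\alpha$ and $C\le\kappa R$; or*
- *a certificate, consisting of $\lambda\ge0$ and nonnegative functions $\phi_i$ on $Y$ and $\pi_i$ on $Z_i$ such that, for all $i$, $y\in Y$ and $z\in Z_i$,*
$$\sum_j\phi_j(y)\ge\lambda,\qquad \phi_i(y)\le\pi_i(z)+\mathsf D^p(z,y),\qquad \lambda\alpha-\sum_j\langle\pi_j,\rho_j\rangle\ge R.\tag{1}$$

**Binary search.** Let $\mathrm{OPT}=kw_\ell^p$, which lies in $[k\alpha,k\Delta^p]$. For a guess $g$, the procedure below either fails or returns a solution of mass $\alpha$ with $C\le(1+2\varepsilon)^pg$. It never fails if $g\ge\mathrm{OPT}$. Among the guesses $k\alpha(1+\varepsilon)^j$, binary search finds a successful one that is either the first or follows a failure. This guess is at most $(1+\varepsilon)\mathrm{OPT}$.

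**An iterative decision procedure.** Form arcs $(x,h)$ for $x\in A_h$ and $(h,y)$ for $y\in B_h$. Each arc $e$ at $h$ has weight $\omega_e=\omega_h=\ell_h^p$, and we write $\|\sigma\|=\sum_e\omega_e|\sigma_e|$. A *routing* is a nonnegative vector on the arcs that conserves flow at every $h$ and sends at most $\mu(x)$ out of every $x$. An optimal solution for $\ell$ gives a routing $\sigma^*$ with $\|\sigma^*\|=2\,\mathrm{OPT}$ and all entries at most 1.

Set
$$K=4^p,\qquad \tau=\frac{\varepsilon^p}{10K\kappa},\qquad R=10K\tau g,\qquad \sigma^0=\min\Big\{1,\frac{g}{\sum_e\omega_e}\Big\}.$$
We maintain a positive vector $\sigma$, which need not be a routing. Initially every entry is $\sigma^0$. Each round chooses a vector $\gamma$ by the first rule that applies.

1. *Cost.* If $\|\sigma\|>(2+\tau)g$, take $\gamma=-\omega$.

2. *Conservation.* Let $s_h$ be the inflow minus the outflow at $h$, and let $I_1=\sum_h\omega_h|s_h|$. If $I_1>\tau g$, take $\gamma_{xh}=-\omega_h\operatorname{sign}s_h$ and $\gamma_{hy}=\omega_h\operatorname{sign}s_h$.

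3. *Capacity.* In a copy of $\sigma$, reduce every outflow that exceeds $\mu(x)$ to $\mu(x)$, emptying the lightest arcs first. Let $t_x$ be the weight of the last arc reduced at $x$, or $0$ if there is none. Let $I_2$ be the norm of the removed flow. If $I_2>\tau g$, take $\gamma_{xh}=-\min\{\omega_h,t_x\}$ and $\gamma_{hy}=0$.

4. *Moved instance.* Choose a multiple $U'=\Delta^{O(1)}$ of $U$ with $U'\ge2\sum_e\omega_e/(\tau g)$. In the reduced copy, round the arcs entering each $h$ down to multiples of $1/U'$. Scale the leaving arcs to restore conservation, round them down, and put the remainder on one of them. The result is a routing $\hat\sigma$ with
$$\|\hat\sigma-\sigma\|\le I_1+2I_2+2\textstyle\sum_e\omega_e/U'\le4\tau g.\tag{2}$$
Let $\rho_i$ be $\mu_i$ after moving mass along $\hat\sigma$, with unrouted mass left in place. Apply Lemma 2. If it returns a solution, compose $\hat\sigma$ with that solution and stop. Otherwise, for $x\in X_i$ and $A_h\subseteq X_i$, set
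$$u(h)=\max_{y\in B_h}\phi_i(y),\qquad u(x)=\max\Big\{0,\max_{h:\,x\in A_h}\big(u(h)-K\omega_h\big)\Big\},$$
$$\gamma_{xh}=\max\Big\{\frac{u(h)-u(x)}{2K},-\omega_h\Big\},\qquad \gamma_{hy}=\max\Big\{\frac{\phi_i(y)-u(h)}{2K},-\omega_h\Big\}.$$

The round ends with the update $\sigma_e\leftarrow\sigma_e\big(1+\tau\gamma_e/(4\omega_e)\big)$. The procedure fails once it has completed more than $8\tau^{-2}(1+2\ln(1/\sigma^0))$ rounds.

**Analysis.** Every update points toward $\sigma^*$, as we prove in Appendix A.

**Lemma 3.** *In every round, $|\gamma_e|\le\omega_e$ for all $e$. If $g\ge\mathrm{OPT}$, then also $\langle\gamma,\sigma^*-\sigma\rangle\ge\tau g$.*

*Proof of Lemma 1.* Suppose that $g\ge\mathrm{OPT}$, and let $\Psi=\sum_e\omega_e(\sigma_e^*\ln\sigma_e-\sigma_e)$. Since $\sigma_e^*\le1$, we always have $\Psi\le0$. Initially $\Psi\ge-g(1+2\ln(1/\sigma^0))$. Because $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$, each update raises $\Psi$ by at least
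$$\frac\tau4\langle\gamma,\sigma^*-\sigma\rangle-\frac{\tau^2}{16}\|\sigma^*\|\ge\frac{\tau^2g}{8}.$$
The procedure therefore stops before it can fail.

Now suppose that it stops, for any $g$. Moving all $\mu_i$ to $\rho_i$ costs at most $\|\hat\sigma\|/2\le(1+\varepsilon)g$, and the solution for the $\rho_i$ costs at most $\kappa R=\varepsilon^pg$. By the triangle and Minkowski inequalities, the composition has $C^{1/p}\le(1+2\varepsilon)g^{1/p}$. Its mass is exactly $\alpha$. We compose by greedily pairing incoming and outgoing flow at each intermediate vertex, which takes time linear in the sizes of the two parts.

There are $\widetilde O(\varepsilon^{-2p})$ rounds over all guesses. Each takes $\widetilde O(S)$ time and at most one call to Lemma 2. Dividing $\varepsilon$ by a constant completes the proof. ∎

## 3 The Coarse Procedure

We now prove Lemma 2. We replace $\mathsf D^p$ by a sequence of costs with sparse representations, and allow each phase two more hops than the previous one.

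**Layered costs.** The distance labels of Thorup & Zwick (2005) can be computed for our graph in $\widetilde O(S)$ expected time. They assign to each vertex $v$ a set $L(v)\ni v$ of $\widetilde O(1)$ vertices, together with their distances from $v$. Any two vertices $v,v'$ have some $a\in L(v)\cap L(v')$ with $\mathsf D(v,a)+\mathsf D(a,v')=O(\log S)\,\mathsf D(v,v')$. For $y,y'\in Y$, put
$$b(y,y')=\min_{a\in L(y)\cap L(y')}\lceil\mathsf D^p(y,a)\rceil+\lceil\mathsf D^p(a,y')\rceil .$$
This cost is symmetric, and $b(y,y)=0$. Let $b_t(y,y')$ be the least total $b$-cost of a $t$-step walk in $Y$ from $y$ to $y'$. For $z\in X\cup Y$, let $\bar z$ be a $\mathsf D$-nearest point of $Y$. One run of Dijkstra's algorithm finds all these points. Define
$$\mathsf c_t(z,y)=\lceil\mathsf D^p(z,\bar z)\rceil+b_t(\bar z,y).$$
Nonzero values of $\mathsf D$ are at least 1, and $\mathsf D(\bar z,y)\le2\mathsf D(z,y)$. Hence, for some $\kappa_0=O(\log^p\Delta)$,
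$$\mathsf c_{t+1}\le\mathsf c_t,\qquad \mathsf c_1\le\kappa_0\mathsf D^p,\qquad \mathsf D^p\le(2t+1)^{p-1}\mathsf c_t.\tag{3}$$
On $Z_i\times Y$, the cost $\mathsf c_t$ is the distance in a layered network with $\widetilde O(|X_i|+tm)$ arcs.

Let $F_{t,i}(\nu)$ be the least $\mathsf c_t$-cost of supplying $\nu$ from $\rho_i$, and let $F_t=\sum_iF_{t,i}$. These functions are nondecreasing in $\nu$. For prices $\pi_i\ge0$ on $Z_i$, write
$$\pi_i^{(t)}(y)=\min_{z\in Z_i}\big(\pi_i(z)+\mathsf c_t(z,y)\big),\qquad \mathcal D_t(\pi,\nu)=\sum_i\big(\langle\pi_i^{(t)},\nu\rangle-\langle\pi_i,\rho_i\rangle\big).$$
Weak duality gives $\mathcal D_t(\pi,\nu)\le F_t(\nu)$.

**One phase.** The next two lemmas are proved in Appendix B. The first either adds a fraction of the missing mass or finds prices showing that $\nu$ is expensive to extend. Let $J=O(\log 2k)$ be the least positive integer with $2^J\ge76Jk$.

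**Lemma 4.** *Let $r=\alpha-|\nu|>0$ and $E>0$. With $O(\log^2\Delta)$ minimum-cost flow computations on each of the $k$ layered networks, one can find either*

- *(a) a measure $\xi'\ge0$ on $Y$ with $r/(320J^2)\le|\xi'|\le r$ and $F_t(\nu+\xi')\le F_t(\nu)+E$; or*
- *(b) prices $\pi$ and $\lambda>0$ with $\sum_i\pi_i^{(t)}\ge\lambda$ on $Y$ and $\mathcal D_t(\pi,\nu)+\lambda r\ge F_t(\nu)+E$.*

Outcome (b) concerns only measures that dominate $\nu$. The second lemma removes this restriction at the price of two hops. Put $R'=2\kappa_0R$.

**Lemma 5.** *Suppose that $\sum_i\pi_i^{(t+2)}\ge\lambda>0$ on $Y$ and*
$$\mathcal D_{t+2}(\pi,\nu)+\lambda(\alpha-|\nu|)\ge F_t(\nu)+R'.$$
*Then a certificate (1) can be computed in $\widetilde O(n+km)$ time.*

The coefficient of $F_t(\nu)$ is one, so the losses of successive phases add rather than multiply. The same effect appears, in primal form, in online metric matching (Kalyanasundaram & Pruhs, 1993; Khuller et al., 1994).

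*Proof of Lemma 2.* Start with $\nu=0$. Before phase $j=0,1,\dots$ we maintain $F_{2j+1}(\nu)\le jR'$. In phase $j$, apply Lemma 4 with $t=2j+3$ and
$$E=(j+1)R'-F_{2j+3}(\nu)\ge R'.$$
In case (a), adding $\xi'$ to $\nu$ establishes the invariant for the next phase. In case (b),
$$\mathcal D_{2j+3}(\pi,\nu)+\lambda r\ge(j+1)R'\ge F_{2j+1}(\nu)+R',$$
and Lemma 5 yields a certificate.

If case (b) never occurs, then within $Q=O(J^2\log\Delta)$ phases the missing mass is at most $R/(k(4\Delta)^p)$. We then stop, place this mass on any point of $Y$, and supply it from unused mass of each $\rho_i$. By (3), the resulting solution has
$$C\le(4Q+3)^{p-1}QR'+R=:\kappa R.$$

For the running time, an integral minimum-cost flow on $M$ arcs with $b$-bit data can be found in $M^{1+o(1)}b^{O(1)}$ time (Chen et al., 2025; van den Brand et al., 2023). Optimal dual potentials are shortest-path distances in the residual network, and can be computed in near-linear expected time (Bernstein et al., 2022). In the proof of Lemma 4, every cost is an integer or an integer multiple of $\lambda/k$, where $\lambda=\Delta^{\pm O(1)}$ is a power of two. Each phase lengthens the common denominator of the masses by $O(\log^3\Delta)$ bits. All flow instances therefore scale to integers with $\widetilde O(1)$ bits, and the $k$ networks have $\widetilde O(n+km)$ arcs in total. They have $\widetilde O(1)$ layers, so decomposing the final flows into plans takes near-linear time. ∎

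## 4 Conclusion

In metric spaces, the mass constraint of a partial barycenter can be met exactly with a relative cost guarantee. In fixed dimension this takes almost-linear time for any number of inputs. For arbitrary costs, the relaxed problem can be solved in parallel at a $1/\delta$ rate. Our exact-mass algorithm is sequential and uses flow solvers that are not yet practical. We do not know whether exact mass can be achieved for $\alpha<1$ with near-linear work and polylogarithmic depth.

## References

- P. K. Agarwal, S. Raghvendra, P. Shirzadian, K. Yao. Efficient approximation algorithm for computing Wasserstein barycenter under Euclidean metric. *SODA*, 2025.
- Z. Allen-Zhu, L. Orecchia. Using optimization to break the epsilon barrier. *SODA*, 2015.
- J. Altschuler, E. Boix-Adserà. Wasserstein barycenters can be computed in polynomial time in fixed dimension. *JMLR*, 2021.
- J. Altschuler, E. Boix-Adserà. Wasserstein barycenters are NP-hard to compute. *SIAM J. Math. Data Sci.*, 2022.
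- A. Andoni, P. Indyk. Near-optimal hashing algorithms for approximate nearest neighbor in high dimensions. *FOCS*, 2006.
- Anonymous. Efficient algorithms for computing a partial p-Wasserstein barycenter in metric spaces. Submitted to *ICLR*, 2027.
- A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. *FOCS*, 2022.
- J. van den Brand et al. A deterministic almost-linear time algorithm for minimum-cost flow. *FOCS*, 2023.
- L. Chen, A. Graur, A. Sidford. Accelerated approximate optimization of multi-commodity flows on directed graphs. arXiv:2503.24373, 2025.
- L. Chen, R. Kyng, Y. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *JACM*, 2025.
- J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
- D. Dvinskikh, D. Tiapkin. Improved complexity bounds in Wasserstein barycenter problem. *AISTATS*, 2021.
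- S. Har-Peled, P. Indyk, A. Sidiropoulos. Euclidean spanners in high dimensions. *SODA*, 2013.
- S. Har-Peled, S. Mazumdar. On coresets for k-means and k-median clustering. *STOC*, 2004.
- B. Kalyanasundaram, K. Pruhs. Online weighted matching. *J. Algorithms*, 1993.
- S. Khuller, S. Mitchell, V. Vazirani. On-line algorithms for weighted bipartite matching and stable marriages. *Theoret. Comput. Sci.*, 1994.
- J. Kitagawa, B. Pass. The multi-marginal optimal partial transport problem. *Forum Math. Sigma*, 2015.
- K. Le, H. Nguyen, K. Nguyen, T. Pham, N. Ho. On multimarginal partial optimal transport. *AISTATS*, 2022.
- J. von Lindheim. Simple approximative algorithms for free-support Wasserstein barycenters. arXiv:2203.05267, 2022.
- M. Luby, N. Nisan. A parallel approximation algorithm for positive linear programming. *STOC*, 1993.
- A. Rakhlin, K. Sridharan. Optimization, learning, and games with predictable sequences. *NeurIPS*, 2013.
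- R. T. Rockafellar. *Convex Analysis*. Princeton, 1970.
- J. Sherman. Generalized preconditioning and undirected minimum-cost flow. *SODA*, 2017a.
- J. Sherman. Area-convexity, ℓ∞ regularization, and undirected multicommodity flow. *STOC*, 2017b.
- M. Thorup, U. Zwick. Approximate distance oracles. *JACM*, 2005.
- J. Wang, W. Xie. Closing the gap: efficient algorithms for discrete Wasserstein barycenters. arXiv:2511.04607, 2025.
- Q. Yang, H. Ding. Approximate algorithms for k-sparse Wasserstein barycenter with outliers. *IJCAI*, 2024.
- N. Young. Sequential and parallel algorithms for mixed packing and covering. *FOCS*, 2001.
- G. Zuzic. A simple boosting framework for transshipment. arXiv:2110.11723, 2021.

## A Analysis of the Decision Procedure

*Proof of Lemma 3.* The bound $|\gamma_e|\le\omega_e$ is immediate in rules 1–3. In rule 4 it follows from $\gamma_{xh}\le\omega_h/2$ and $\gamma_{hy}\le0$. We now bound $\langle\gamma,\sigma^*-\sigma\rangle$.

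In rule 1, it equals $\|\sigma\|-2\,\mathrm{OPT}>\tau g$. In rule 2, $\langle\gamma,\sigma^*\rangle=0$ and $\langle\gamma,\sigma\rangle=-I_1$.

In rule 3, the flow removed at $x$ lies on arcs of weight at most $t_x$, and the remaining flow lies on arcs of weight at least $t_x$. Thus $-\langle\gamma,\sigma\rangle=I_2+\sum_xt_x\mu(x)$, whereas $-\langle\gamma,\sigma^*\rangle\le\sum_xt_x\mu(x)$.

For rule 4, give a path $x\to h\to y$ with $x\in X_i$ the value
$$V=u(x)+2K(\gamma_{xh}+\gamma_{hy}).$$
We claim that
$$0\le u(x)\le\pi_i(x),\qquad \phi_i(y)\le V\le\pi_i(y).\tag{4}$$
Consider any path $x\to h'\to y'$. Then $\mathsf D^p(x,y')\le K\omega_{h'}$ and
$$\mathsf D^p(y,y')\le(2\ell_h+2\ell_{h'})^p\le K(\omega_h+\omega_{h'}).$$
By (1), these give $u(x)\le\pi_i(x)$ and $u(x)\le\pi_i(y)+K\omega_h$.

The inequality $V\ge\phi_i(y)$ holds by telescoping. If neither arc of the path is truncated at $-\omega_h$, then $V=\phi_i(y)\le\pi_i(y)$. Otherwise $\gamma_{xh}+\gamma_{hy}\le-\omega_h/2$, so $V\le u(x)-K\omega_h\le\pi_i(y)$. This proves (4).

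For any routing $\sigma'$, the quantity $\langle u,\mu\rangle+2K\langle\gamma,\sigma'\rangle$ is the sum of $V$ over its routed mass plus the sum of $u(x)$ over its unrouted mass. By (4), it is at least $\lambda\alpha$ for $\sigma^*$ and at most $\sum_i\langle\pi_i,\rho_i\rangle$ for $\hat\sigma$. Hence $\langle\gamma,\sigma^*-\hat\sigma\rangle\ge R/(2K)=5\tau g$. By (2), replacing $\hat\sigma$ with $\sigma$ loses at most $4\tau g$. ∎

## B Analysis of the Coarse Procedure

*Proof of Lemma 4.* We grow a tentative increment $\xi$ multiplicatively wherever it is cheap, as in parallel packing algorithms (Luby & Nisan, 1993; Young, 2001). Let $\lambda$ be a power of two in $[2E/r,4E/r)$. Put $M=r/(160J^2)$, so that $40J^2\lambda M\le E$. Define
$$P(a,s)=\frac\lambda k\sum_{j=1}^J2^{J-j}(ja-s)_+,$$
$$\Phi(\xi)=\sum_i\min_{s_i\ge0}\Big[F_{t,i}(\nu+s_i)+\sum_yP(\xi(y),s_i(y))\Big]-F_t(\nu).$$
Each minimum is a minimum-cost flow problem, in which $J$ parallel arcs of capacity $\xi(y)$ at each $y$ represent the convex penalty. Since $F_{t,i}$ is nondecreasing, the total penalty at the optimum is at most $\Phi(\xi)$.

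*Optimality conditions.* Let $\pi_i\ge0$ be optimal multipliers of the supply constraints, and write $\varphi_i=\pi_i^{(t)}$. By LP duality,
$$F_{t,i}(\nu+s_i)=\langle\varphi_i,\nu+s_i\rangle-\langle\pi_i,\rho_i\rangle,\tag{5}$$
and $s_i(y)$ minimizes $\varphi_i(y)s+P(\xi(y),s)$ over $s\ge0$.

Fix $i$ and $y$, and abbreviate $a=\xi(y)$, $s=s_i(y)$, $\varphi=\varphi_i(y)$ and $P=P(a,s)$. Shifting the summation index gives
$$P(a,s+a)\le P/2,\qquad P\big((1+1/J)a,s\big)\le P(a,s-a)\le3P+\lambda a/k.\tag{6}$$
Comparing $s$ with $s+a$ shows that $P\le2\varphi a$. Comparing $s$ with $(s-a)_+$ shows that $\varphi\min\{a,s\}\le2P+\lambda a/k$. As $s\le Ja$, we obtain
$$P\le2\varphi a,\qquad \varphi s\le J(2P+\lambda a/k).\tag{7}$$

*The iteration.* Start with $\xi(y)=M/(m2^J)$ for all $y$. Taking $s_i=0$ shows that $\Phi(\xi)\le2\lambda M$. In each round, solve the $k$ flow problems and multiply $\xi(y)$ by $1+1/J$ wherever $\sum_i\varphi_i(y)\le2\lambda$. Stop when $|\xi|\ge M$, or after $2T_0$ rounds, where $T_0=J\lceil\log_2(m2^J)\rceil$.

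If the $s_i$ are kept fixed, then by (6) and (7) multiplying $\xi(y)$ adds at most
$$\sum_i(4\varphi_i(y)+\lambda/k)\,\xi(y)\le9\lambda\xi(y)$$
to the penalty. This is $9J\lambda$ times the added mass. Since $|\xi|\le2M$ throughout, we always have
$$\Phi(\xi)\le19J\lambda M\le E,\qquad \sum_i\langle\varphi_i,s_i\rangle\le J\big(2\Phi(\xi)+\lambda|\xi|\big)\le40J^2\lambda M\le E.\tag{8}$$

*Case $|\xi|\ge M$.* Solve the flow problems for the final $\xi$, and let $\xi'=\min\{\xi,s_1,\dots,s_k\}$ pointwise. The term $j=1$ of the penalty has coefficient at least $38J\lambda$, so
$$|\xi|-|\xi'|\le\sum_i|(\xi-s_i)_+|\le\frac{\Phi(\xi)}{38J\lambda}\le\frac M2.$$
Thus $M/2\le|\xi'|\le2M$, and $F_t(\nu+\xi')\le F_t(\nu)+\Phi(\xi)$. This is outcome (a).

*Case $|\xi|<M$ after $2T_0$ rounds.* No coordinate was multiplied $T_0$ times. Hence each $y$ had $\sum_i\varphi_i(y)>2\lambda$ in at least half of the rounds. By (5) and (8), every round had $\mathcal D_t(\pi,\nu)\ge F_t(\nu)-E$.

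The map $\pi_i\mapsto\pi_i^{(t)}(y)$ is concave and nonnegative. The average $\bar\pi$ of the prices over all rounds therefore satisfies $\sum_i\bar\pi_i^{(t)}\ge\lambda$ and $\mathcal D_t(\bar\pi,\nu)\ge F_t(\nu)-E$. Adding $\lambda r\ge2E$ gives outcome (b). ∎

*Proof of Lemma 5.* By (3), $\sum_i\pi_i^{(1)}\ge\lambda$. For each $y$ we can therefore find, by sorting, a value $\theta(y)\ge0$ such that the numbers
$$\phi_i(y)=\big(\pi_i^{(1)}(y)-\theta(y)\big)_+$$
sum to exactly $\lambda$. Define $\vartheta(z)=\min_y\big(\theta(y)+b(\bar z,y)\big)$, and split the prices as
$$\pi_i=\hat\pi_i+\check\pi_i,\qquad \hat\pi_i=(\pi_i-\vartheta)_+,\qquad \check\pi_i=\min\{\pi_i,\vartheta\}.$$
Using the labels, all these quantities can be computed in $\widetilde O(n+km)$ time.

For all $z$ and $y$ we have $\pi_i^{(1)}(y)\le\pi_i(z)+\mathsf c_1(z,y)$ and $\theta(y)\ge\vartheta(z)-\mathsf c_1(z,y)$. Consequently,
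$$\phi_i(y)\le\hat\pi_i(z)+2\kappa_0\mathsf D^p(z,y).\tag{9}$$

Next fix $y$, and let $y'$ attain $\Theta=\min_{y'}\big(\theta(y')+b_{t+1}(y',y)\big)$. Since $b$ is symmetric, $\vartheta(z)+\mathsf c_t(z,y)\ge\Theta$ for every $z$. Also $\pi_i(z)+\mathsf c_t(z,y)\ge\pi_i^{(t+2)}(y)$. Therefore
$$\check\pi_i^{(t)}(y)\ge\min\{\pi_i^{(t+2)}(y),\Theta\}.$$
Concatenating walks gives $\pi_i^{(t+2)}(y)\le\pi_i^{(1)}(y')+b_{t+1}(y',y)$, and so
$$\pi_i^{(t+2)}(y)-\check\pi_i^{(t)}(y)\le\big(\pi_i^{(t+2)}(y)-\Theta\big)_+\le\phi_i(y').$$
The point $y'$ does not depend on $i$, so the right sides sum to $\lambda$. Integrating against $\nu$ and using weak duality,
$$\mathcal D_{t+2}(\pi,\nu)\le\mathcal D_t(\check\pi,\nu)+\lambda|\nu|-\sum_i\langle\hat\pi_i,\rho_i\rangle\le F_t(\nu)+\lambda|\nu|-\sum_i\langle\hat\pi_i,\rho_i\rangle.$$
The hypothesis now gives $\lambda\alpha-\sum_i\langle\hat\pi_i,\rho_i\rangle\ge2\kappa_0R$. Together with (9), this shows that $(\lambda,\phi,\hat\pi)/(2\kappa_0)$ is a certificate. ∎

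## C Choosing the Support and the Pair Cover

We first test whether $\sum_y\min_i\mu_i(y)\ge\alpha$, where the sum runs over the permitted support locations. If so, a solution of cost zero is immediate. Otherwise this sum is at most $\alpha-1/U$, and every solution of mass $\alpha$ puts at least $1/U$ on stars with an edge of length at least $1/2$. Thus $w^*\ge1/(2\Delta^2)$.

Put $\zeta=\varepsilon/(2\Delta^2)\le\varepsilon w^*$. A *scale* is one of the $\widetilde O(1)$ numbers $\zeta,2\zeta,4\zeta,\dots$, up to $O(\Delta)$. In the proofs below, $\varepsilon$ is divided by a constant at the end.

*Proof of Theorem 1.* Use the triples $(\{x\},\{y\},\mathsf d(x,y)+\zeta)$. Then $S=2nm$, and $w_\ell\le w^*+\zeta$ by Minkowski's inequality. Apply Lemma 1. ∎

*Proof of Theorem 2.* Decompose an optimal solution into stars, and let $C_j$ be the cost of its $j$-th plan. A *trial* draws $j$ uniformly, builds $Y$ from $X_j$, and applies Lemma 1. We have $\mathbb E\,k|X_j|=n$ and $\mathbb E\,C_j=(w^*)^p$. We return the cheapest solution from independent trials.

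*Part 1.* We use exponential grids (Har-Peled & Mazumdar, 2004). For each $x\in X_j$ and each scale $r$, put into $Y$ the points of $(\varepsilon r/\sqrt d)\mathbb Z^d$ within distance $2r$ of $x$. Then $m=\widetilde O(|X_j|\varepsilon^{-d})$.

We may assume that the center $y$ of each optimal star lies in the convex hull of $X$. Taking the least scale $r\ge\mathsf d(x_j,y)$ shows that $y$ is within $\varepsilon\,\mathsf d(x_j,y)+\zeta$ of $Y$. Moving all centers to $Y$ raises $w_p$ by at most $\varepsilon C_j^{1/p}+\zeta$. With probability at least $1/2$, this is at most $3\varepsilon w^*$.

For each $i$ and each scale $r$, take a grid whose cells have diameter $\varepsilon r$. Consider each pair of cells at distance $s\le r$ such that the first meets $X_i$ and the second meets $Y$. These two intersections form a triple of length $s+2\varepsilon r$. Then $S=\widetilde O((n+km)\varepsilon^{-d})$ and $\ell\le(1+4\varepsilon)\mathsf d+2\zeta$. Lemma 1 and $O(\log n)$ trials give the claim.

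*Part 3.* Take $Y=X_j$ and the cover from Theorem 1. Move the center of each optimal star to $x_j$. Since
$$\mathsf d^p(x_i,x_j)\le2^{p-1}\big(\mathsf d^p(x_i,y)+\mathsf d^p(x_j,y)\big),$$
the resulting value of $w_p^p$ has expectation at most $(2w^*)^p$. By Markov's inequality, it is at most $(1+\varepsilon)(2w^*)^p$ with probability at least $\varepsilon/2$. As $\mathbb E S=2n^2/k$, it suffices to run $O(\varepsilon^{-1}\log n)$ trials.

*Part 2.* Take $Y=X_j$ as in part 3, with constant $\varepsilon$. We use the following consequence of locality-sensitive hashing (Andoni & Indyk, 2006; Har-Peled et al., 2013). Given $N$ points in $\mathbb R^d$ and $r>0$, one can compute in $dN^{1+1/c^2+o(1)}$ time a family of clusters of diameter $O(cr)$ and total size $N^{1+1/c^2+o(1)}$. With high probability, any two points within distance $r$ share a cluster.

Apply this to each $X_i\cup Y$ at each scale, repeating $O(\log\Delta)$ times. Each cluster meeting both sets gives a triple of length $O(cr)$. Add the triples $(X_i,Y,\Delta)$ so that the result is always a cover. Then $S=\widetilde O((n+km)n^{1/c^2+o(1)})$, and $\ell=O(c)(\mathsf d+\zeta)$ with high probability. Lemma 1 finishes the proof. ∎

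## D A Parallel Algorithm for Arbitrary Costs

We prove Theorem 3 with mass $(1-5\delta)\alpha$ for $\delta<1/5$, which suffices. Auxiliary symbols are local to this appendix.

### D.1 Reduction to a Lagrangian Problem

Divide all masses by $\alpha$, and let $\mathrm{OPT}$ be the least value of $C$ at mass 1. Cap each $\mu(x)$ at 1 and delete the points with $\mu(x)<\delta/n$. Some solution $f^\circ$ with mass in $[1-\delta,1]$ and cost at most $\mathrm{OPT}$ survives.

Let $\mathcal C$ be the cone of all $f\ge0$ on $X\times Y$ for which $\sum_{x\in X_i}f(x,y)$ does not depend on $i$, and let $|f|$ denote the mass of $f$. Call $f\in\mathcal C$ *feasible* if it respects the capacities $\mu$.

**Lemma 6.** *Let $c\in[\delta/k,1]^{X\times Y}$ and $v(f)=|f|-\langle c,f\rangle$. Within the bounds of Theorem 3, one can deterministically compute a feasible $f$ such that $v(f)\ge v(f^*)-2\delta$ for every feasible $f^*$ with $|f^*|\le1$.*

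*Proof of Theorem 3.* For $\lambda>0$, let $c^\lambda$ be $\mathsf d^p/\lambda$ clipped to $[\delta/k,1]$, and apply Lemma 6. Delete the flow on pairs with $c^\lambda=1$. At each $y$, scale the $k$ plans down to their least remaining total. This does not decrease $v$, and the result $f^\lambda$ depends only on $c^\lambda$. Since $v(f^\circ)\ge1-2\delta-\mathrm{OPT}/\lambda$,
$$C(f^\lambda)\le\mathrm{OPT}+\lambda\big(|f^\lambda|-1+4\delta\big).\tag{10}$$

The case of identically zero costs is trivial. Otherwise, sort the positive numbers $\mathsf d^p(x,y)(1+\delta)^j$ for $0\le j\le\lceil\log_{1+\delta}(k/\delta)\rceil$. At the largest of them, $c^\lambda\equiv\delta/k$, so $|f^\lambda|\ge1-4\delta$. At the smallest, $C(f^\lambda)=0$. If the mass there is at least $1-5\delta$, we scale it to that value and are done.

If not, binary search finds consecutive values $\lambda_1<\lambda_2$ with $|f^{\lambda_1}|<1-5\delta\le|f^{\lambda_2}|$. We must have $\lambda_2\le(1+\delta)\lambda_1$, since otherwise $c^{\lambda_1}=c^{\lambda_2}$. Choose $s$ so that $sf^{\lambda_1}+(1-s)f^{\lambda_2}$ has mass $1-5\delta$. By (10), its cost is at most
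$$\mathrm{OPT}-\delta\lambda_2+s(\lambda_2-\lambda_1)\big(1-4\delta-|f^{\lambda_1}|\big)\le\mathrm{OPT}.\qquad∎$$

### D.2 The Outer Iteration

We weight a regularizer by the current prices, as in area convexity (Sherman, 2017b), and update the prices optimistically (Rakhlin & Sridharan, 2013). Congestion is controlled by a mixed-norm penalty, as in Chen, Graur & Sidford (2025).

Let $N$ be the larger of $nm/\delta$ and a sufficiently large constant. Set
$$\zeta=N^{-7},\quad \tau=\frac1{\log_2(1/\zeta)},\quad q=1+\log_2\frac{4n}\zeta,\quad \eta=10^{-5}\tau,\quad T=\Big\lceil\frac{5\ln N}{\eta\delta}\Big\rceil\le N^2.$$
Write $F(x,y)=f(x,y)/\mu(x)$, and let $a_x(f)=\|F_x\|_1$ be the congestion of row $x$. Define
$$h(s)=\frac{s^{1+\tau}}{16(1+\tau)},\qquad H_x(f)=\sum_yh(F(x,y)),\qquad R(f)=\sum_{x,y}\mu(x)c(x,y)h(F(x,y)).$$

We compute $f_0=0,f_1,\dots,f_T\in\mathcal C$. Each iterate gives three vectors indexed by $X$, all zero at $t=0$:
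$$a_t=a(f_t),\qquad \Lambda_t=H(f_t)-H(f_{t-1}),\qquad D_t(x)=\Lambda_t(x)-\langle\nabla H_x(f_{t-1}),f_t-f_{t-1}\rangle.$$
Coordinatewise, put
$$u_t=a_t-1-\Lambda_t,\qquad \psi_0=1/n,\qquad \psi_t=\psi_{t-1}e^{\eta u_t},\qquad \pi_t=\psi_{t-1}(1+\eta u_{t-1}).$$
The recurrence at $t=0$ defines $\psi_{-1}$. Let $R_t(f)=\langle\psi_{t-1},H(f)\rangle+R(f)$ and
$$\chi_t(f)=\langle\pi_t,a(f)\rangle+\langle c,f\rangle+R_t(f)-\langle\nabla R_{t-1}(f_{t-1}),f\rangle.$$

We will maintain $a_t\le4$ and $\|\psi_t\|_1\le N^3$. The first bound implies $h'\le1/8$ at the iterates and $|u_t|\le4$. Assuming both bounds before step $t$, each partial derivative of $\chi_t$ has the form $A+BF^\tau$, where
$$B=\frac{\psi_{t-1}(x)/\mu(x)+c(x,y)}{16}=N^{\pm O(1)},\qquad 0\le A\le24B.$$
Replace this derivative by
$$\xi(F)=A\min\{1,(F/\zeta)^\tau\}+BF^\tau.$$
Let $\Phi_x$ be the separable function of row $x$ of $f$ with these partial derivatives, plus the penalty $\zeta\|F_x\|_{1+\tau}^q$. Put $\Phi=\sum_x\Phi_x$. The following lemma, proved in D.3, defines $f_t$.

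**Lemma 7.** *With $nm\log^{O(1)}N$ work and $\log^{O(1)}N$ depth, one can find $f_t\in\mathcal C$ such that $\big|\langle\nabla\Phi(f_t),f\rangle-|f|\big|\le\zeta|f|$ for all $f\in\mathcal C$.*

*Proof of Lemma 6.* We may assume that $v(f^*)\ge0$, so $\langle c,f^*\rangle\le1$.

*Congestion.* Let $L=\max_x\|F_x\|_{1+\tau}$ at $f_t$. Since $m^\tau\le2$, we have $a_t\le2L$. All terms of $\nabla\Phi$ are nonnegative, so
$$\zeta L^q\le\langle\nabla\Phi(f_t),f_t\rangle\le2|f_t|\le4nL.$$
Hence $L\le2$, $a_t\le4$ and $|f_t|\le4n$.

*The primal step.* Passing to $\xi$ lowers a derivative by at most $A$, and only where $F<\zeta$. The penalty is convex and totals at most $\zeta n$ at $f^*$. Thus Lemma 7 gives
$$\langle\nabla\chi_t(f_t),f_t-f^*\rangle-|f_t|+|f^*|\le\zeta(5n+1)+\zeta\sum_{x,y}A\mu(x)\le N^{-2}.$$
Put $E_t=\langle\nabla R_t(f_t),f^*-f_t\rangle+R(f_t)$ and $\Theta_t=\pi_t(a_t-1)-\psi_{t-2}(\Lambda_t-D_t)$. Using $a(f^*)\le1$ and the convexity of $R$, we obtain
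$$v(f^*)-v(f_t)+\sum_x\Theta_t(x)\le E_t-E_{t-1}+N^{-2}.\tag{11}$$
Here $E_0=0$ and $E_t\le\langle\nabla R_t(f_t),f^*\rangle\le(2\|\psi_t\|_1+1)/8$.

*The price step.* Fix $x$. Along the segment from $f_{t-1}$ to $f_t$, we have $\sum_y1/h''(F(x,y))\le128/\tau$. By Cauchy–Schwarz, the squared $\ell_1$ change of $F_x$ is at most $256D_t/\tau$.

Put $r^2=256(D_t+D_{t-1})/\tau$, $u=u_t$ and $u'=u_{t-1}$. Then $|\Lambda_t|\le r$ and $|u-u'|\le3r$. With $\varrho=e^{-\eta u'}$, we have $\varrho\ge1/2$ and $|1-\varrho|\le2\eta|u'|$. Therefore
$$\begin{aligned}
\frac{\Theta_t-\frac14\psi_{t-1}D_t+\frac14\psi_{t-2}D_{t-1}}{\psi_{t-1}}
&=u+\eta uu'+(\eta u'+1-\varrho)\Lambda_t+(\varrho-\tfrac14)D_t+\tfrac\varrho4D_{t-1}\\
&\ge u+\eta(u^2-6r|u|-9r^2)+\frac{\tau r^2}{2048}\\
&\ge u+\tfrac23\eta u^2+\Big(\frac\tau{2048}-36\eta\Big)r^2\ \ge\ \frac{e^{\eta u}-1}{\eta}.
\end{aligned}$$
Telescoping gives $\sum_{s\le t}\Theta_s\ge(\psi_t-\psi_0)/\eta$. Summing (11) now yields
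$$\sum_{s\le t}\big(v(f^*)-v(f_s)\big)+\frac{\|\psi_t\|_1}{2\eta}\le\frac2\eta.\tag{12}$$
As $v(f_s)\le4n$, this proves $\|\psi_t\|_1\le N^3$ and closes the induction.

Let $\bar f$ be the average of $f_1,\dots,f_T$. By (12), $v(\bar f)\ge v(f^*)-\delta$. Moreover,
$$\sum_{t\le T}(a_t-1)=H(f_T)+\eta^{-1}\ln(n\psi_T)\le1+4\eta^{-1}\ln N\le\delta T.$$
So $\bar f/(1+\delta)$ is feasible, and its value is at least $v(f^*)-2\delta$. ∎

### D.3 Computing a Step in Parallel

Consider functions on $\mathbb R^Y$ that are differentiable, strictly convex, superlinear, and even in each coordinate. This class is closed under sums and under convex conjugation $\Gamma\mapsto\Gamma^*$, and $\nabla\Gamma^*$ is the inverse of $\nabla\Gamma$ (Rockafellar, 1970, §26). By evenness, both gradients preserve the positive orthant.

Call such a function *$\kappa$-regular* if both it and its conjugate satisfy
$$\Gamma(ze^s)\le\Gamma(z)+\sum_yz_y\nabla_y\Gamma(z)\,(s_y+\kappa s_y^2)\qquad(z>0,\ \|s\|_\infty\le1/\kappa),\tag{13}$$
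where $ze^s$ is taken coordinatewise.

**Lemma 8.** *Sums and conjugates of $\kappa$-regular functions are $\kappa$-regular. Each $\Phi_x$, extended evenly, is $O(\log N)$-regular.*

*Proof.* Inequality (13) is additive. The conjugate of $\sum_j\Gamma_j$ at $b$ is the minimum of $\sum_j\Gamma_j^*(b_j)$ subject to $\sum_jb_j=b$. At the optimum the $b_j$ are positive, and all $\nabla\Gamma_j^*(b_j)$ equal the gradient of this conjugate. Multiplying every $b_j$ by $e^s$ proves (13) for it.

It remains to treat the two parts of $\Phi_x$. Since $\zeta^\tau=1/2$ and $A\le24B$, the slope of $\ln\xi$ against $\ln F$ lies in $[\tau/49,\tau]$. If the derivative of a function of one variable has slope at most $K$ in these coordinates, integration gives (13) with $\kappa=K+1$. This covers the separable part and its conjugate.

The penalty and its conjugate are multiples of $(\sum_yz_y^r)^\omega$ with $r,r\omega=O(\log N)$. Replacing $z$ by $ze^s$ multiplies this function by $(\mathbb Ee^{rs})^\omega$, where the expectation has weights proportional to $z_y^r$. Applying $e^a\le1+a+a^2$ twice bounds this factor by $1+r\omega\,\mathbb E[s+(r+4r\omega)s^2]$, which is (13). ∎

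Call a positive number or vector *moderate* if the logarithms of its entries are bounded in absolute value by $\log^{O(1)}N$. The next lemma uses the truncated-gradient argument of Allen-Zhu & Orecchia (2015). The condition on the conjugate makes the convergence geometric.

**Lemma 9.** *Let $\Gamma$ be $O(\log N)$-regular, and suppose that $\nabla\Gamma$ and $\nabla\Gamma^*$ map moderate vectors to moderate vectors. For moderate $b$, the vector $z^*=\nabla\Gamma^*(b)$ can be computed to any moderate relative error in $\log^{O(1)}N$ rounds. Each round performs $O(m)$ independent operations. It needs the ratios $r_y=\nabla_y\Gamma(z)/b_y$ at one moderate point $z$, to a moderate relative error.*

*Proof.* Choose $W=\log^{O(1)}N$ with $\|\ln z^*\|_\infty\le W$. Start at $z=\mathbf 1$ and put $\beta=1/(4\kappa)$. In each round let $s_y=\max\{1-r_y,-1\}$. Reset $s_y$ to zero if it is negative and $z_y<e^{-W}$, or if it is positive and $z_y>e^W$. Then replace $z$ by $ze^{\beta s}$. We always have $\|\ln z\|_\infty\le W+1$.

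Let $d_y=z_y/z_y^*-1$, and define
$$\mathcal G=\Gamma(z)-\Gamma(z^*)-\langle b,z-z^*\rangle,\qquad \mathcal K=\sum_yb_yz_y^*\big(d_y-\ln(1+d_y)\big),\qquad Q=\sum_yb_yz_y(1-r_y)s_y.$$
Checking the cases $r_y\le2$, $r_y>2$ and a reset gives
$$s_y^2\le(1-r_y)s_y,\qquad r_ys_y^2\le2(1-r_y)s_y,\qquad s_y(z_y-z_y^*)\le(1-r_y)(z_y-z_y^*+z_ys_y).$$
By (13), a round lowers $\mathcal G$ by at least $\beta Q/2$. By convexity, it changes $\mathcal K$ by at most
$$\beta\sum_yb_ys_y(z_y-z_y^*)+\beta^2Q\le-\beta\mathcal G+2\beta Q.$$
So $\mathcal K+4\mathcal G$ falls by at least $\beta\mathcal G$.

Next use $\Gamma(z)\ge\langle be^{s'},z\rangle-\Gamma^*(be^{s'})$ with $s'_y=\min\{d_y,1\}/(2\kappa)$. Inequality (13) for $\Gamma^*$ gives
$$\mathcal G\ge\frac1{4\kappa}\sum_yb_yz_y^*\min\{|d_y|,d_y^2\}.\tag{14}$$
Since $|\ln(1+d_y)|\le2W+1$, it follows that $\mathcal K=O(\kappa W)\,\mathcal G$. Thus $\mathcal K+4\mathcal G$ shrinks by a factor $1-\Omega(1/(\kappa^2W))$ in each round.

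On the box $\|\ln z\|_\infty\le W+1$, this potential and its Lipschitz constant in $\ln z$ have moderate bounds. A relative error $\epsilon$ in $r$ changes $s$ by $O(\epsilon)$, so it adds only a moderate multiple of $\epsilon$ to the potential. The potential therefore falls below any moderate target in $\log^{O(1)}N$ rounds, and (14) converts this into a bound on every $|d_y|$. ∎

*Proof of Lemma 7.* Let $\Gamma_i=\sum_{x\in X_i}\Phi_x^*$ and $\Gamma=\sum_i\Gamma_i^*$. Both are $O(\log N)$-regular by Lemma 8. For a positive vector $b$, define
$$\nu=\nabla\Gamma^*(b),\qquad \phi_i=\nabla\Gamma_i^*(\nu),\qquad f_x=\nabla\Phi_x^*(\phi_i)\quad(x\in X_i).$$
Then $\sum_{x\in X_i}f_x=\nu$, $\nabla\Phi_x(f_x)=\phi_i$ and $\sum_i\phi_i=b$. For $b=\mathbf 1$, it follows that $f\in\mathcal C$ and $\langle\nabla\Phi(f),f'\rangle=|f'|$ for every $f'\in\mathcal C$.

We check the hypothesis of Lemma 9. We have
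$$N^{-O(1)}F(x,y)^\tau\le\nabla_y\Phi_x\le N^{O(1)}(1+\|F_x\|_{1+\tau})^qF(x,y)^\tau.$$
Hence $f_x$ has a moderate upper bound exactly when its gradient does. Given such a bound, each entry has a moderate lower bound exactly when the corresponding derivative does. This settles $\Phi_x$.

If $\phi_i$ is moderate, then so are the rows $f_x$ and their sum $\nu$. Conversely, if $\nu$ is moderate, all rows are bounded above, and each $y$ has some $x\in X_i$ with $f(x,y)\ge\nu(y)/n$. So $\phi_i$ is moderate, and hence so is $b$. Finally, if $b$ is moderate, all $\phi_i$ and all rows are bounded above. Each $y$ has some $i$ with $\phi_i(y)\ge b_y/k$, so $\nu$ is moderate.

Apply Lemma 9 to $\Phi_x$, then to $\Gamma_i$, and then to $\Gamma$, with each level supplying the gradients for the next. All rows and all $i$ are processed in parallel. Evaluating every $\nabla\Phi_x$ takes $O(nm)$ work and $O(\log N)$ depth, and the three levels multiply these bounds by $\log^{O(1)}N$.

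We thus obtain $f$ to relative error $\zeta^2$. Scale down the $k$ plans at each $y$ to equalize their totals, and call the result $f_t\in\mathcal C$. The logarithm of $\nabla\Phi$ is $O(q)$-Lipschitz in $\ln f$ under the maximum norm. Hence $\nabla\Phi(f_t)$ is within a factor $1\pm\zeta$ of $\nabla\Phi(f)$, as required. ∎
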